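# Sequential Multi-hypothesis Testing in Multi-armed Bandit Problems: Asymptotic Optimality When Switching Is Expensive

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a decision maker who samples the arms of a $K$-armed bandit to decide among composite hypotheses, with probability of false detection at most $\alpha$. The arms follow vector exponential families with unknown parameters, and the total cost is the delay plus the switching cost. Put $L=\log(1/\alpha)$. For fixed switching costs, and under a continuous selection assumption, Prabhu, Bhashyam, Gopalan and Sundaresan showed that the optimal cost is asymptotic to $L/D^*$. We drop the assumption and let the switching costs grow with $L$. The rate $1/D^*$ survives whenever they are $o(L)$. When they are of order $L$, one policy cannot in general be optimal at all parameters. We characterise exactly which continuous cost profiles are then attainable, in terms of a noiseless game. Deterministic strategies of this game can be implemented at an extra cost of order $L^{2/3}\log^{1/3}(L+g_{\max})$, where $g_{\max}$ is the largest switching cost. This order is sharp for $g_{\max}\ge L$. For equal switching costs we compute the exact price of learning in odd arm identification and in threshold crossing. We also find the best possible competitive ratio, which is below $1.466$, for the class of problems in which every arm must be sampled.

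## I. Introduction

A decision maker faces $K$ arms. Observations from arm $i$ come from a vector exponential family with unknown natural parameter $\eta_i$. The configuration $\eta=(\eta_1,\dots,\eta_K)$ lies in one of the known sets $\Theta_1,\dots,\Theta_M$. The decision maker samples one arm at a time and must name the right set with probability at least $1-\alpha$. A sample costs one unit, and a move from arm $i$ to arm $j$ costs $g(i,j)$. Throughout, $L=\log(1/\alpha)\ge 3$.

Prabhu, Bhashyam, Gopalan and Sundaresan [1, Th. 4] proved that the least expected total cost is $(1+o(1))L/D^*(\eta)$, where $D^*$ is a max-min relative entropy. Their sluggish policy approaches this value as first $\alpha$, and then its switching rate, goes to zero. They keep $g$ fixed, so the switching cost does not appear in the answer. We determine the answer when it does.

### A. Remarks on the model assumptions

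1. *Size of the switching cost.* Even at $\alpha=10^{-6}$ we have $L<14$. Relocating a sensor can therefore cost as much as all the samples that the test needs. To describe this, we let $g$ depend on $\alpha$. We require neither symmetry nor a triangle inequality.

2. *Continuous selection.* The theorem of [1] assumes that optimal sampling weights can be chosen continuously in $\eta$. This fails for threshold crossing, one of the examples listed there. With Gaussian means above the threshold, all the weight goes to the largest mean, so the weights jump at ties. We make no such assumption.

### B. Results and methodology

*Converse:* The usual lower bound constrains only the expected sample counts. It would allow a policy to save a switch by picking one of two arms at random and sampling it twice as long. We show that the counts must be sufficient on nearly every run. In addition, a policy cannot react to an arm's parameter before visiting that arm. These two constraints define a noiseless game, in which the player reads an arm's parameter on arrival and must accumulate a sufficient allocation of time.

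*Achievability:* To first order there are no other constraints. Our policy takes a short pilot sample on first reaching an arm and passes the estimate to a strategy of the game. Two difficulties arise. Good strategies are discontinuous, and the estimates usually lie outside the hypothesis sets when these are lower dimensional. A minimax argument gives finite mixtures of strategies that tolerate small errors. An online rounding procedure gives the sharp remainder for deterministic strategies.

### C. Closely related prior works

The constant $D^*$ goes back to Chernoff [2]; see Garivier and Kaufmann [3] for bandits. Without switching costs, continuity of the weights is known to be unnecessary. This is shown by Degenne and Koolen [4] for one-parameter families, with finite-$\alpha$ bounds in [5]. Degenne and Serré [6] obtain the first-order constant in general dominated models.

Sluggish policies are due to Vaidhiyan and Sundaresan [7]. Lambez and Cohen [8] obtain a bounded expected number of switches in anomaly search with known distributions, when a switch costs $O(1)$ samples. Jin et al. [9] identify the best arm optimally with three batches in expectation, and Tuynman and Degenne [10] study batches for more general problems. We know of no earlier work that gives the optimal constants for composite hypotheses when switching and sampling costs are comparable.

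Our game is related to priced information [11] and to adaptive travelling salesman problems [12]. We borrow pilot sampling from Kiefer and Sacks [13], the modified generalised likelihood ratio (GLR) from [14] and [1], and the change of measure from Lai and Robbins [15]. Bounding randomised strategies through priors is Yao's principle [16]. The exponential distribution in Appendix F is modelled on randomised rent-or-buy algorithms [17]. The exponent $2/3$ is familiar from regret minimisation with switching costs [18].

### D. Our contributions

- We characterise the attainable cost profiles when $g/L$ converges. The case $g/L\to0$ gives the optimal rate of [1] without continuous selection and without an iterated limit.
- We find the optimal cost at a given configuration, uniformly over all switching costs that are subexponential in $L$.
- We give a finite-$\alpha$ bound whose remainder has the optimal order, including the logarithmic factor.
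- We obtain exact constants for odd arm identification, for threshold crossing, and for the class of problems in which every arm is needed.

### E. Organisation of the paper

Section II collects facts on exponential families. Section III describes the model and the game. Section IV gives the converse, and Section V the policy and the main theorem. Section VI contains the explicit solutions. The supporting proofs are in the appendices.

## II. Preliminaries: Exponential family basics

Arm $i$ has density
$$f_i(x\mid\eta_i)=h_i(x)\exp\big(\eta_i^TT_i(x)-\mathcal A_i(\eta_i)\big),\qquad x\in\mathbb R,$$
with $\eta_i$ in an open convex set $\Psi_i\subset\mathbb R^{d_i}$. The representation is minimal. Hence $\mathcal A_i$ is smooth with positive definite Hessian, and $\kappa_i=\nabla\mathcal A_i$ is a diffeomorphism onto an open set. The relative entropy
$$D(\eta_i\|\eta_i')=(\eta_i-\eta_i')^T\kappa_i(\eta_i)-\mathcal A_i(\eta_i)+\mathcal A_i(\eta_i')$$
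is convex in $\eta_i'$, and
$$D(y_i\|\eta_i')=D(y_i\|\eta_i)+D(\eta_i\|\eta_i')+(\eta_i-\eta_i')^T\big(\kappa_i(y_i)-\kappa_i(\eta_i)\big).\tag{1}$$

We regard arm $i$ as holding an i.i.d. sequence $X_{i,1},X_{i,2},\dots$, which a policy reads in order. For an integer vector $n\ge0$, let $f_n(\theta)$ be the likelihood at $\theta$ of the first $n_i$ entries of each arm. If $\eta$ is the true configuration and $\xi_i(k)=\sum_{t\le k}(T_i(X_{i,t})-\kappa_i(\eta_i))$, then
$$\log\frac{f_n(\eta)}{f_n(\eta')}=\sum_i\big[n_iD(\eta_i\|\eta_i')+(\eta_i-\eta_i')^T\xi_i(n_i)\big].\tag{2}$$

We write $|n|=\sum_in_i$. The letter $B$ denotes a positive constant that may change from line to line and never depends on $\alpha$ or $g$.

## III. Problem Model, Specific Examples, and Preview of the Main Result

### A. Problem model

Let $\mathcal K=\{1,\dots,K\}$, with $K\ge2$, and let $\Omega=\prod_i\Psi_i$. As in [1], the hypotheses are disjoint nonempty sets $\Theta_1,\dots,\Theta_M\subset\Omega$, with $M\ge2$, each open in its affine hull. Put $\Theta=\bigcup_l\Theta_l$ and $\Theta_{-l}=\Theta\setminus\Theta_l$. The set $\Theta$ is a countable union of compact sets.

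A policy, possibly randomised, samples arms $a_1,\dots,a_\tau$ and declares a hypothesis $\delta$. It belongs to $\Pi(\alpha)$ if
$$\mathbb P_\eta(\tau<\infty,\ \delta=l)\ge1-\alpha\qquad\text{for all }l\text{ and all }\eta\in\Theta_l .$$
We assume that $\Theta_l$ does not meet the closure of $\Theta_{-l}$. This loses nothing, since otherwise (10) below shows that $\Pi(\alpha)$ is empty.

For $n\in\mathbb R_+^K$ and $y\in\Omega$, define
$$F(n,y)=\max_l\ \inf_{\eta'\in\Theta_{-l}}\sum_in_iD(y_i\|\eta_i').$$
When $y\in\Theta_l$, only the term with index $l$ can be nonzero. The function $F$ is upper semicontinuous. It is nondecreasing and positively homogeneous in $n$, and it does not depend on $y_i$ when $n_i=0$.

For nonempty $S\subset\mathcal K$, let $D_S(\eta)$ be the maximum of $F(\lambda,\eta)$ over probability vectors $\lambda$ supported in $S$. The constant of [1] is $D^*=D_{\mathcal K}$.

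### B. Examples

We use three of the examples of [1].

- *Odd arm identification.* All $K\ge3$ arms come from one family. Under $\Theta_l$, the arms other than $l$ share a parameter, and arm $l$ has a different one.
- *Gaussian threshold crossing.* The arms are Gaussian with unit variance. Here $\Theta_1=\{\max_i\eta_i>0\}$ and $\Theta_2=\{\max_i\eta_i<0\}$.
- *Best arm identification.* All arms come from one family. Under $\Theta_l$, arm $l$ uniquely maximises a fixed nonzero linear function of the parameter.

We say that *every arm is needed* if $D_S=0$ on $\Theta$ for all $S\ne\mathcal K$. Best arm identification has this property, because changing an unsampled arm can change the answer.

### C. Costs

The total cost of a policy is $C=\tau+\sum_{t<\tau}g(a_t,a_{t+1})$, where $g\ge0$ and $g(i,i)=0$. Set
$$g_{\max}=\max_{i,j}g(i,j),\qquad\Lambda=\log(L+g_{\max}),\qquad R=L^{2/3}\Lambda^{1/3}.$$
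The condition $\Lambda\le L/B$, used repeatedly below, says that $R/L=(\Lambda/L)^{1/3}$ is small. It implies $\log L\le\Lambda\le R\le L$.

For a cost matrix $c$, let $H_c(S)$ be the least cost of a walk that visits every arm of $S$. A cheapest walk needs at most $K^2$ steps. The *clairvoyant cost* is
$$V_c^\circ(\eta)=\min_{S\ne\emptyset}\Big\{\frac1{D_S(\eta)}+H_c(S)\Big\}.$$
It is finite and continuous on $\Theta$, by Lemma 11(ii).

### D. The noiseless game

A *plan* $\sigma$ acts on a point $y\in\Omega$ in a bounded number of stages, starting from a fixed arm $i_1$. In stage $j$ it reads $y_{i_j}$, chooses a *dwell time* $t_j\ge0$, and then either halts or names $i_{j+1}$. Its choices are Borel functions of what it has read so far.

Let $n_\sigma(y)$ be the vector of total dwell times. The cost of the plan under the matrix $c$ is
$$V_\sigma(y)=|n_\sigma(y)|+\sum_jc(i_j,i_{j+1}).$$
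The plan *certifies* $y$ if $F(n_\sigma(y),y)\ge1$. It can check this from its own readings. If it certifies $\eta\in\Theta$, then $V_\sigma(\eta)\ge V_c^\circ(\eta)$. A plan has *size at most $b$* if its number of stages and its total dwell time never exceed $b$.

A *prior* is a Borel probability measure carried by a compact subset of $\Theta$. Define
$$W_c(\mu)=\inf\Big\{\int V_\sigma\,d\mu:\ \sigma\text{ certifies }\mu\text{-almost every }\eta\Big\}.$$
By Fubini's theorem, plans that use an independent random seed give the same infimum.

Optimal allocations can be chosen as Borel functions of the parameter, since a Borel set with compact sections has a Borel selector [19, Th. 18.18]. We use this without further comment.

### E. Problem statement and a preview of the main result

Suppose that $g=g_\alpha$ and that $g_\alpha/L\to c$, a finite matrix, as $\alpha\downarrow0$. Call $V:\Theta\to\mathbb R$ *attainable* if one family $\pi_\alpha\in\Pi(\alpha)$ satisfies
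$$\limsup_{\alpha\downarrow0}\frac{\mathbb E_\eta[C(\pi_\alpha)]}{L}\le V(\eta)\qquad\text{for every }\eta\in\Theta.$$
We shall show that a continuous $V$ is attainable if and only if
$$\int V\,d\mu\ge W_c(\mu)\qquad\text{for every prior }\mu.\tag{3}$$
A policy tuned to one $\eta$ achieves $V_c^\circ(\eta)$ there. For $c\ne0$, however, the whole profile $V_c^\circ$ need not be attainable.

## IV. The Converse (Lower bound on total cost)

Let $N$ be the vector of sample counts at stopping. Given $m>0$, put $n_i^+=\max(n_i,m)$ if $n_i>0$, and $n_i^+=0$ otherwise. Unless stated otherwise, $m=\lceil R\rceil$.

**Proposition 1.** *Fix a compact $\Gamma\subset\Theta$ and $b\ge1$. There is $B$ such that, if $\Lambda\le L/B$, every $\pi\in\Pi(\alpha)$ and $\eta\in\Gamma$ satisfy*
$$\mathbb P_\eta\big(\tau\le bL,\ F(N^+,\eta)<L-BR\big)\le Be^{-2\Lambda}.$$

**Corollary 2.** *For each $\eta\in\Theta$ there is $B$ such that, if $\Lambda\le L/B$, every $\pi\in\Pi(\alpha)$ has $\mathbb E_\eta[C]\ge LV^\circ_{g/L}(\eta)-BR$.*

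**Proposition 3.** *Every continuous attainable $V$ satisfies (3).*

The proofs are in Appendix B.

## V. A Plan-Following Modified GLR Test

### A. Modified GLR statistic

Fix a positive continuous probability density $p$ on $\Omega$. When the sample counts are $n$, set
$$Z_l=\log\int_\Omega f_n(\theta)p(\theta)\,d\theta-\sup_{\eta'\in\Theta_{-l}}\log f_n(\eta').$$
To *test* means to stop and declare a maximiser of $Z_l$ if $\max_lZ_l\ge L$.

### B. Policy

The policy $\pi(\sigma,m,s)$ uses a plan $\sigma$, a pilot length $m$ and an inflation parameter $s\ge0$.

1. Follow $\sigma$. On first reaching arm $i$, take $m$ samples. Pass to $\sigma$ the value $y_i$ for which $\kappa_i(y_i)$ is the mean of $T_i$ over these samples. If there is no such value, pass a fixed point of $\Psi_i$.
2. In a stage with dwell time $t$, take $\lfloor(1+s)Lt\rfloor+1$ further samples of the current arm.
3. When $\sigma$ halts, test.
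4. If the policy has not stopped, run rounds $k=0,1,\dots$. In round $k$, sample each arm in turn $\lceil2^kL\rceil$ times, and then test.

### C. Main result

**Theorem 4.**

*(a) Let $g_\alpha/L\to c$. A continuous $V:\Theta\to\mathbb R$ is attainable if and only if (3) holds. In particular, $1/D^*$ is attainable whenever $g_{\max}=o(L)$.*

*(b) Fix a compact $\Gamma\subset\Theta$, a neighbourhood $O$ of $\Gamma$ in $\Theta$, and $b\ge1$. There is $B$ with the following property. Let $\Lambda\le L/B$ and $c=g/L$, and let $\sigma$ be a plan of size at most $b$ that certifies every point of $O$. Then some $\pi\in\Pi(\alpha)$ satisfies, for all $\eta\in\Gamma$,*
$$\mathbb E_\eta[C]\le L\sup\{V_\sigma(\theta):\theta\in\Theta,\ \|\theta-\eta\|\le BR/L\}+BR.$$

*(c) For each $\eta\in\Theta$ there is $B$ such that, for all $\alpha$ and $g$ with $\Lambda\le L/B$,*
$$\left|\inf_{\pi\in\Pi(\alpha)}\mathbb E_\eta[C]-\min_{S\neq\emptyset}\Big\{\frac L{D_S(\eta)}+H_g(S)\Big\}\right|\le BR.$$

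The proof rests on four propositions. The first two concern the policy and are proved in Appendix C.

**Proposition 5 (Finite stopping and admissibility).** *If $\sigma$ has finite size, then $\pi(\sigma,m,s)$ stops almost surely under every $\eta\in\Theta$ and belongs to $\Pi(\alpha)$.*

**Proposition 6 (Cost of the policy).** *For each compact $\Gamma\subset\Theta$ there is $B_1$, and for each $b\ge1$ there are $B_2$ and $B$, such that the following holds. Let $\Lambda\le L/B$, $c=g/L$ and $r=B_1R/L$. Suppose that $\sigma$ has size at most $b$ and that*
$$F(n_\sigma(y),\eta)\ge1-br\qquad\text{whenever }\eta\in\Gamma,\ \|y-\eta\|\le r.\tag{4}$$
*Then $\pi(\sigma,\lceil R\rceil,B_2R/L)$ satisfies $\mathbb E_\eta[C]\le L\sup_{\|y-\eta\|\le r}V_\sigma(y)+BR$ for all $\eta\in\Gamma$.*

The other two make plans insensitive to estimation errors. They are proved in Appendix D.

**Proposition 7 (Stable mixtures).** *Let $V$ be continuous and satisfy (3). Fix a compact $\Gamma\subset\Theta$ and $\zeta>0$. There are $r_0>0$, a probability vector $(p_1,\dots,p_J)$, and plans $\sigma_1,\dots,\sigma_J$ of finite size that certify all points within $r_0$ of $\Gamma$, such that*
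$$\sum_jp_j\sup_{\|y-\eta\|\le r_0}V_{\sigma_j}(y)\le V(\eta)+2\zeta\qquad\text{for all }\eta\in\Gamma.$$

**Proposition 8 (Online rounding).** *There is $B_3$ such that, for all small $r>0$, some Borel rule does the following. It receives $y_1,\dots,y_K$ in an arbitrary order and outputs $\theta_i$ as soon as it receives $y_i$. The result satisfies $\|\theta-y\|\le B_3r$, and $\theta\in\operatorname{aff}\Theta_l$ for every $l$ with $\operatorname{dist}(y,\operatorname{aff}\Theta_l)\le r$.*

*Proof of Theorem 4.* (a) Necessity is Proposition 3. For sufficiency, fix $\Gamma$ and $\zeta$ and take the plans of Proposition 7. Here $R=o(L)$, so $r\to0$. By Lemma 11(ii), each $\sigma_j$ satisfies (4) for a suitable $b$ and all small $\alpha$. Its costs under $g_\alpha/L$ and under $c$ differ by $o(1)$, uniformly in $y$.

Choose $j$ with probability $p_j$ and run the policy of Proposition 6 with $\sigma_j$. For all small $\alpha$, this mixture is admissible and has $\mathbb E_\eta[C]/L\le V(\eta)+3\zeta$ on $\Gamma$. Now take compact sets $\Gamma_k\uparrow\Theta$ and $\zeta=1/k$, and let $k$ tend to infinity sufficiently slowly as $\alpha\downarrow0$.

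When $c=0$, a plan can read all the arms for free and then use an optimal allocation. Hence $V=1/D^*$ satisfies (3).

(b) Let $\sigma'$ round each reading by Proposition 8, with $r=B_1R/L$, and pass the result to $\sigma$. If a rounded value leaves $\Psi_i$, it halts.

Let $\eta\in\Gamma\cap\Theta_l$ and $\|y-\eta\|\le r$. Complete the rounding on the unread arms in any order. This gives $\theta\in\operatorname{aff}\Theta_l$ with $\|\theta-\eta\|\le(B_3+1)r$. The set $\Gamma\cap\Theta_l$ is compact and $\Theta_l$ is open in its affine hull. So $\theta\in\Theta_l\cap O$ once $r$ is small, uniformly in $\eta$.

Thus $\sigma'$ acts on $y$ exactly as $\sigma$ acts on $\theta$. Lemma 11(ii) gives $F(n_{\sigma'}(y),\eta)\ge1-Br$. Apply Propositions 5 and 6 to $\sigma'$, with a larger $b$.

(c) The lower bound is Corollary 2. For the upper bound, take a minimising $S$ and weights $\lambda$ attaining $D_S(\eta)$. Let $\sigma$ ignore its readings, follow a cheapest walk through $S$, and dwell $\lambda_i/D_S(\eta)$ on arm $i$. Its size is bounded independently of $g$. Apply Propositions 5 and 6 with $\Gamma=\{\eta\}$. ∎

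### D. Sharpness of the remainder

When $V_\sigma$ is Lipschitz, Theorem 4(b) gives $\mathbb E_\eta[C]\le LV_\sigma(\eta)+O(R)$ on $\Gamma$. For $g_{\max}\ge L$ this cannot be improved.

**Proposition 9.** *There are a problem with three Gaussian arms, and $\Gamma$ and $\sigma$ as in Theorem 4(b), with the following property. For all large $L$ and all $G\ge L$ with $\log(L+G)\le L$, there is $g$ with $g_{\max}=G$ such that $V_\sigma$ is a fixed Lipschitz function and every $\pi\in\Pi(\alpha)$ satisfies*
$$\sup_{\eta\in\Gamma}\big(\mathbb E_\eta[C]-LV_\sigma(\eta)\big)\ge R/32-2 .$$

The proof is in Appendix E. In particular, when $\log g_{\max}$ is proportional to $L$, the reduction to the noiseless game fails even at first order. We do not claim that $R$ is the best remainder for small switching costs, or in Theorem 4(c).

## VI. Explicit Solutions

Suppose that every switch has the same limiting cost, a number $c>0$. The clairvoyant cost is then $V^\circ=\min_S\{1/D_S+c(|S|-1)\}$. Define the *price of learning* as the least $x$ for which $V^\circ+xc$ is attainable. It measures, in switches, what a single policy must lose against policies tuned to each configuration.

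**Theorem 10.**

*(a) The price of learning is at most $K-1/K$ in every problem. Equality holds for Gaussian threshold crossing.*

*(b) For odd arm identification in any vector exponential family, the price of learning is exactly*
$$\frac{K-1}2+\frac2K .$$

*(c) Let $h_K$ be the positive root of $e^h=h+2-1/K$, and put*
$$\rho_K=1+\frac{K-1}{K-1+Kh_K}.$$
*If every arm is needed, then $\rho_KV^\circ$ is attainable. For each $\rho<\rho_K$, there is a problem with $K$ Gaussian arms, all needed, in which $\rho V^\circ$ is not attainable.*

The proof is in Appendix F. Numerically, $\rho_2\approx1.368$, and $\rho_K$ increases to $1.4659\ldots$. In best arm identification, therefore, one family of policies is asymptotically within a factor $1.466$ of the optimum at every configuration.

## Appendix A: A regularity lemma

For $m>0$ and $0<\varepsilon\le1$, define the event
$$\mathcal G(m,\varepsilon)=\{\|\xi_i(k)\|\le\varepsilon\max(k,m)\text{ for all }i,k\}.$$
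Part (i) below is a quantitative form of the regularity lemma of [1].

**Lemma 11.** *Every compact $\Gamma\subset\Theta$ has a compact neighbourhood $U\subset\Omega$ such that the following hold for all $\eta,y\in U$ and $\eta'\in\Omega$.*

*(i) $\|\eta_i-\eta_i'\|\le B(1+D(\eta_i\|\eta_i'))$.*

*(ii) $F(n,y)\le B|n|$, $\ |F(n,y)-F(n,\eta)|\le B|n|\,\|y-\eta\|$, and $F(\mathbf 1,y)\ge1/B$.*

*(iii) $\mathbb P_\eta(\mathcal G(m,\varepsilon)^c)\le Be^{-\varepsilon^2m/B}$.*

*(iv) On $\mathcal G(m,\varepsilon)$, for all integer vectors $n\ge 0$,*
$$\Big|\log\frac{f_n(\eta)}{f_n(\eta')}-\sum_in_iD(\eta_i\|\eta_i')\Big|\le B\varepsilon\sum_in_i^+\big(1+D(\eta_i\|\eta_i')\big).$$

*Proof.* Start with any compact neighbourhood $U\subset\Omega$ of $\Gamma$.

(i) Fix a small $a>0$. By compactness, $D(\eta_i\|\eta_i')\ge d_a>0$ when $\eta\in U$ and $\|\eta_i-\eta_i'\|=a$. Convexity in $\eta_i'$ then gives
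$$D(\eta_i\|\eta_i')\ge d_a\|\eta_i-\eta_i'\|/a\qquad\text{when }\|\eta_i-\eta_i'\|\ge a.\tag{5}$$
This proves (i).

(ii) For the first bound, use one fixed alternative for each $l$. By (1) and (i),
$$D(y_i\|\eta_i')\le D(\eta_i\|\eta_i')+B\|y-\eta\|\big(1+D(\eta_i\|\eta_i')\big).$$
Multiply by $n_i$, sum, and optimise over $\eta'$ and $l$. The first bound and symmetry then give the second.

A point of $\Theta_l$ is at positive distance from $\Theta_{-l}$, so (5) shows that $F(\mathbf 1,\cdot)>0$ on $\Gamma$. This function is continuous, so shrinking $U$ gives the third bound.

(iii) Let $u$ be a signed coordinate vector of $\mathbb R^{d_i}$. For a large constant $v$ and $0\le t\le1/(2v)$,
$$\mathcal A_i(\eta_i+tu)-\mathcal A_i(\eta_i)-tu^T\kappa_i(\eta_i)\le vt^2 .$$
Hence $\exp(tu^T\xi_i(k)-vt^2k)$ is a supermartingale in $k$. Put $\varepsilon_i=\varepsilon/\sqrt{d_i}$ and $t=\varepsilon_i/(2v)$.

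If $\mathcal G(m,\varepsilon)$ fails, then $u^T\xi_i(k)\ge\varepsilon_i(k+m)/2$ for some $i$, $u$ and $k$. The corresponding supermartingale then reaches $\exp(\varepsilon_i^2m/(4v))$. Ville's inequality and a union bound over $i$ and $u$ finish the proof.

(iv) Combine (2) with (i). ∎

We record two consequences. First, take $m=\lceil R\rceil$ and $\varepsilon=B_0R/L$, so that $\varepsilon^2m\ge B_0^2\Lambda$. We fix $B_0$, depending only on $\Gamma$, so that $\mathcal G=\mathcal G(m,\varepsilon)$ satisfies
$$\mathbb P_\eta(\mathcal G^c)\le Be^{-2\Lambda}.\tag{6}$$

Second, by (ii), dwelling a suitable constant time on every arm certifies all of $U$. We call this the *repair tour*. For fixed $c$, it costs at most a constant $Q$ from any starting arm.

## Appendix B: Proofs of the converse

### A. Proof of Proposition 1

Let $\eta\in\Gamma\cap\Theta_l$. For each integer vector $n\ge0$ with $|n|\le bL$, choose $\eta^n\in\Theta_{-l}$ with
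$$\sum_in_i^+D(\eta_i\|\eta_i^n)\le F(n^+,\eta)+1\le BL .$$
By Lemma 11(iv), on $\mathcal G$ we have
$$\log\frac{f_n(\eta)}{f_n(\eta^n)}\le F(n^+,\eta)+B'R\tag{7}$$
for a constant $B'$. For any $x$, a change of measure gives
$$\mathbb P_\eta\Big(N=n,\ \delta=l,\ \log\frac{f_n(\eta)}{f_n(\eta^n)}\le L-x\Big)\le e^{L-x}\,\mathbb P_{\eta^n}(\delta=l)\le e^{-x}.\tag{8}$$

Take $x=K\log(bL+1)+2\Lambda$, which is $O(R)$. There are at most $(bL+1)^K$ vectors $n$. Hence (7) and (8) give
$$\mathbb P_\eta\big(\mathcal G,\ \delta=l,\ \tau\le bL,\ F(N^+,\eta)<L-B'R-x\big)\le e^{-2\Lambda}.\tag{9}$$
Add (6) and the error probability $\alpha\le e^{-2\Lambda}$. ∎

### B. Proof of Corollary 2

Let $\eta\in\Theta_l$. We first show that
$$D_S(\eta)=0\quad\Longrightarrow\quad\mathbb P_\eta(\tau<\infty,\ \delta=l,\text{ only arms of }S\text{ are sampled})\le\alpha.\tag{10}$$
If $D_S(\eta)=0$, there are $\eta'\in\Theta_{-l}$ with $\sum_{i\in S}D(\eta_i\|\eta_i')$ arbitrarily small. Intersect the event in (10) with $\{\tau\le k\}$. The result depends only on the policy's randomisation and on the first $k$ entries of the arms in $S$. Its probability is at most $\alpha$ under each $\eta'$, hence also under $\eta$ by Pinsker's inequality. Letting $k\to\infty$ proves (10).

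Now apply Proposition 1 with $b\ge1/D_S(\eta)$ for every $S$ with $D_S(\eta)>0$. Outside an event of probability $Be^{-2\Lambda}$, the set $S$ of sampled arms has $D_S(\eta)>0$, and one of two cases holds. Either $\tau>bL\ge L/D_S(\eta)$, or
$$(\tau+Km)D_S(\eta)\ge F(N^+,\eta)\ge L-BR .$$
The switching cost is at least $H_g(S)$. So in both cases $C\ge LV^\circ_{g/L}(\eta)-BR$. Since $LV^\circ_{g/L}(\eta)\le Be^\Lambda$, the exceptional event lowers the bound on the expectation by at most a constant. ∎

### C. Proof of Proposition 3

Let $\pi_\alpha$ attain $V$, and let $\mu$ be carried by a compact $\Gamma\subset\Theta$. Fix $\zeta>0$ and $b\ge1$. We construct a randomised plan that simulates $\pi_\alpha$.

When the policy samples arm $i$, the plan goes to that arm, reads its parameter and generates the observation itself. It dwells $(1+\zeta)/L$ per sample, and an extra $(1+\zeta)m/L$ on its first visit to each arm. It abandons the simulation before any step that would take the policy's cost above $bL$. When the simulation ends, it appends the repair tour if it has not yet certified the point. This plan certifies all of $\Gamma$.

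Put $X=\min(C/L,b)$, where $C$ is the cost of the complete run of $\pi_\alpha$. The simulation costs the plan at most $(1+\zeta+o(1))X+o(1)$.

For small $\alpha$ we have $(1+\zeta)(L-BR)\ge L$. So a repair occurs only if $C>bL$, or on the event of Proposition 1. The first event has probability at most $\mathbb E_\eta[X]/b$. Therefore
$$W_c(\mu)\le\big(1+\zeta+Q/b+o(1)\big)\int\mathbb E_\eta[X]\,d\mu+o(1).$$
Since $X\le b$, the reverse Fatou lemma bounds the upper limit of the integral by $\int V\,d\mu$. Let $b\to\infty$ and $\zeta\to0$. ∎

## Appendix C: Finite stopping time, admissibility and cost

Fix $\eta\in\Gamma\cap\Theta_l$. Suppose that $\mathcal G(m,\varepsilon)$ holds, that $\varepsilon$ is small, and that every nonzero count $n_i$ is at least $m$. By Lemma 11(ii) and (iv),
$$\inf_{\eta'\in\Theta_{-l}}\log\frac{f_n(\eta)}{f_n(\eta')}\ge F(n,\eta)-B\varepsilon|n| .$$
By (2), $\log(f_n(\eta)/f_n(\theta))\le B$ on a ball of radius $1/(B|n|)$ around $\eta$. Restricting the integral in $Z_l$ to this ball gives
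$$Z_l\ge F(n,\eta)-B\varepsilon|n|-B\log(2+|n|).\tag{11}$$

Suppose also that steps 1 and 2 of the policy use at most $b'L$ samples. After round $k$, the counts satisfy $2^kL\le n_i\le B2^kL$, with $B$ depending on $b'$. Apply (11) on $\mathcal G(2^kL,\varepsilon_0)$, where $\varepsilon_0$ is a small constant. Since $F(\mathbf 1,\eta)\ge1/B$, we get $Z_l\ge L$ for all $k$ beyond a constant $k_0$.

Let $k^*$ be the index of the last round, with $k^*=0$ if there is none. By Lemma 11(iii),
$$\mathbb P_\eta(k^*>k)\le Be^{-2^k/B}\qquad(k\ge k_0).\tag{12}$$

*Proof of Proposition 5.* Steps 1 and 2 use a bounded number of samples. So (12), with $\Gamma=\{\eta\}$, gives almost sure stopping at every $\eta\in\Theta$.

If a wrong hypothesis $l'$ is declared, then $\eta\in\Theta_{-l'}$. At that time
$$\int\frac{f_n(\theta)}{f_n(\eta)}\,p(\theta)\,d\theta\ge e^L .$$
Along the run, the left side is a nonnegative $\mathbb P_\eta$-martingale of mean one. By Ville's inequality, this event has probability at most $\alpha$. ∎

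*Proof of Proposition 6.* Define $y_i$ from the first $m$ entries of arm $i$, whether or not that arm is visited. On $\mathcal G$, these entries have mean statistic within $\varepsilon=B_0R/L$ of $\kappa_i(\eta_i)$. Since $\kappa_i$ is a diffeomorphism, $\|y-\eta\|\le B_1R/L=r$, with $B_1$ depending only on $\Gamma$.

Assume $s\le1$. When the plan halts, the counts satisfy
$$n\ge(1+s)Ln_\sigma(y),\qquad|n|\le(1+s)L|n_\sigma(y)|+Km+b\le BL .$$
On $\mathcal G$, (4) and (11) give
$$Z_l\ge(1+s)(1-br)L-BR\ge L+sL-B'R,$$
where $B'$ does not depend on $s$. Take $B_2=B'$ and $s=B_2R/L$. The condition $\Lambda\le L/B$ ensures $s\le1$. So on $\mathcal G$ the policy stops at step 3, with $C\le LV_\sigma(y)+BR$.

In all cases $C\le B2^{k^*}(L+g_{\max})$. By (12), $\mathbb E_\eta[C^2]\le Be^{2\Lambda}$. The Cauchy–Schwarz inequality and (6) then give $\mathbb E_\eta[C1_{\mathcal G^c}]\le B$. ∎

## Appendix D: Plans that tolerate errors

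### A. Proof of Proposition 7

Let $\Sigma$ be the class of plans of finite size that certify all of $U$. For $\sigma\in\Sigma$, the function
$$\overline V_\sigma(\eta)=\lim_{r\downarrow0}\sup_{\|y-\eta\|\le r}V_\sigma(y)$$
is bounded and upper semicontinuous.

*Step 1.* We claim that every prior $\mu$ on $\Gamma$ satisfies
$$\inf_{\sigma\in\Sigma}\int\overline V_\sigma\,d\mu\le W_c(\mu).\tag{13}$$

Take a plan $\sigma$ that certifies almost every point, has finite mean cost, and uses at most $J_0$ stages. Fix $0<\gamma<1$. Multiply each dwell time by $1+\gamma$ and round it up to a multiple of $\gamma/J_0$. The new plan $\sigma'$ satisfies $V_{\sigma'}\le(1+\gamma)V_\sigma+\gamma$, and $F(n_{\sigma'}(\eta),\eta)\ge1+\gamma$ almost everywhere.

Call the list $(i_1,t_1,i_2,t_2,\dots)$ an *itinerary*. By integrability, choose $b\ge2$ with $(b+Q)\mu(V_{\sigma'}>b)<\gamma$. Only finitely many itineraries of $\sigma'$ cost at most $b$.

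For each such itinerary $I$, choose a compact set $\Gamma_I\subset\Gamma$ of points that produce $I$ and satisfy $F\ge1+\gamma$. By inner regularity, we can arrange that the union $\Gamma_0$ of these sets has $(b+Q)\mu(\Gamma\setminus\Gamma_0)<2\gamma$. Discard the itineraries with empty $\Gamma_I$.

Arrange the remaining itineraries in a tree. A node is a prefix ending with an arm. Its branches are the choices of a dwell time together with either a next arm or a halt. Let $S$ be the set of arms in the prefix. Attach to each branch the projection, onto the coordinates in $S$, of the union of the sets $\Gamma_I$ that pass through it. At a given node these compact sets are pairwise disjoint, because the choice of $\sigma'$ there depends only on $\eta_S$.

Let $\sigma''$ take, at each node, the branch whose set is nearest to $y_S$, breaking ties in a fixed order. At the end it appends the repair tour if necessary. Then $\sigma''\in\Sigma$ and $V_{\sigma''}\le b+Q$.

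If $\eta\in\Gamma_I$, every $y$ close enough to $\eta$ follows $I$, and needs no repair by Lemma 11(ii). So $\overline V_{\sigma''}=V_{\sigma'}$ on $\Gamma_0$. It follows that
$$\int\overline V_{\sigma''}\,d\mu\le(1+\gamma)\int V_\sigma\,d\mu+3\gamma ,$$
which proves (13).

*Step 2.* Put $\psi_\sigma=\overline V_\sigma-V$. The sets $\{\mu:\int\psi_\sigma\,d\mu<\zeta\}$ are weakly open. By (3) and (13), they cover the weakly compact set of probability measures on $\Gamma$. Choose a finite subcover, given by $\sigma_1,\dots,\sigma_J$.

The vectors $(\int\psi_{\sigma_j}\,d\mu)_{j\le J}$ form a convex set disjoint from $[\zeta,\infty)^J$. A separating hyperplane gives a probability vector $(p_j)$ with $\sum_jp_j\int\psi_{\sigma_j}\,d\mu\le\zeta$ for all $\mu$. Taking point masses,
$$\sum_jp_j\overline V_{\sigma_j}(\eta)\le V(\eta)+\zeta\qquad(\eta\in\Gamma).\tag{14}$$

Suppose the inequality in the proposition failed for radii tending to zero, at points $\eta^k\in\Gamma$. By continuity of $V$, any limit point of $(\eta^k)$ would violate (14). So it holds for all small $r_0$, and for small $r_0$ the set $U$ contains all points within $r_0$ of $\Gamma$. ∎

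### B. Proof of Proposition 8

For each $S\subset\mathcal K$ we define a finite family $\mathcal F_S$ of affine subspaces of $\prod_{i\in S}\mathbb R^{d_i}$, by downward induction. For $S=\mathcal K$, start with the sets $\operatorname{aff}\Theta_l$. For other $S$, start with the projections of all members of $\mathcal F_{S\cup\{j\}}$, for all $j\notin S$. In both cases, add the whole space and all nonempty intersections.

Since the families are finite, there is $\omega\ge1$ with two properties.

1. If $a$ is small and some members of $\mathcal F_S$ are all within $a$ of a point, then their intersection is nonempty and within $\omega a$ of that point.
2. If $z\in E\in\mathcal F_{S\cup\{j\}}$ and $\theta_S$ lies in the projection of $E$, then $\theta_S$ has an extension in $E$ within $\omega\|\theta_S-z_S\|$ of $z$.

For the first, note that the sum of the squared distances to the members is a nonnegative quadratic. Its minimum is positive if the intersection is empty. Otherwise it dominates a multiple of the squared distance to the intersection. The second holds because a surjective linear map has a linear right inverse.

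For $0\le k\le K$, put $a_k=\omega^{K-k}r$. Let $E_S$ be the intersection of all members of $\mathcal F_S$ within $a_{|S|}$ of $y_S$. The rule maintains $\theta_S\in E_S$, where $S$ is the set of arms received so far. This is trivial for $S=\emptyset$.

Suppose that $|S|=k$ and arm $j$ arrives. Put $S'=S\cup\{j\}$. By property 1, $E_{S'}$ belongs to $\mathcal F_{S'}$ and is within $\omega a_{k+1}=a_k$ of $y_{S'}$. Its projection is thus a member of $\mathcal F_S$ within $a_k$ of $y_S$. The projection therefore contains $E_S$, and hence $\theta_S$.

Output the extension of $\theta_S$ in $E_{S'}$ that is nearest to $y_{S'}$. By property 2, the errors $e_k=\|\theta_S-y_S\|$ satisfy
$$e_{k+1}\le a_k+\omega(e_k+a_k).$$
So $e_K\le B_3r$. Finally, $a_K=r$, so $E_{\mathcal K}$ is contained in every $\operatorname{aff}\Theta_l$ within $r$ of $y$. ∎

## Appendix E: Proof of Proposition 9

Take three Gaussian arms of unit variance, with
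$$\Theta_1=\{\eta^x=(x,1+x,1-x):|x|<\tfrac12\},\qquad\Theta_2=\{(x,0,0):|x|<\tfrac12\},$$
and $\Theta_3=\{\eta^\dagger\}$, where $\eta^\dagger=(0,0,-1)$. Switches out of arm 1 are free, and all other switches cost $G$. Let $\Gamma=\{\eta^x:|x|\le1/4\}\cup\{\eta^\dagger\}$.

The plan $\sigma$ reads $y_1$, moves to arm 2 if $y_1>0$ and to arm 3 otherwise, and dwells there for time $2/(1+|y_1|)^2$. It certifies $\Theta_1\cup\Theta_3$, and $V_\sigma(y)=2/(1+|y_1|)^2$.

We use the following inequality [20, Lem. 1]. If $\nu$ is a stopping time and $\mathcal E\subset\{\nu<\infty\}$ is determined at time $\nu$, then
$$\sum_i\mathbb E_\eta[N_i(\nu)]\,D(\eta_i\|\eta_i')\ge d_b\big(\mathbb P_\eta(\mathcal E)\,\|\,\mathbb P_{\eta'}(\mathcal E)\big).\tag{15}$$
Here $N_i(\nu)$ counts the samples of arm $i$ up to time $\nu$, and $d_b$ is the binary relative entropy. If $\nu$ may be infinite, apply the lemma to $\min(\nu,k)$ and let $k\to\infty$. Recall also that $d_b(1-\alpha\|\alpha)\ge L-1$.

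Put $\Delta=R/32$. Suppose that some $\pi\in\Pi(\alpha)$ has $\mathbb E_\eta[C]\le LV_\sigma(\eta)+\Delta-2$ on $\Gamma$. Let $\mathcal E$ be the event that an arm other than arm 1 is sampled, and that the first such arm is arm 2. Sampling both arms 2 and 3 costs at least $G$.

*At $\eta^\dagger$.* Comparison with $(0,0,0)$ in (15) gives $\mathbb E[N_3]\ge2(L-1)$. So the expected switching cost is at most $\Delta$. By (10), $\mathbb P(N_3=0)\le2\alpha$. Hence
$$\mathbb P_{\eta^\dagger}(\mathcal E)\le2\alpha+\Delta/G .$$

*At $\eta^x$, with $x=8\Delta/L\le1/4$.* Comparison with $(x,0,0)$ gives
$$(1+x)^2\mathbb E[N_2]+(1-x)^2\mathbb E[N_3]\ge2(L-1).$$
Since $1-(1-x)^2/(1+x)^2\ge2x$, it follows that
$$\mathbb E[N_1]+2x\,\mathbb E[N_3]+G\,\mathbb P(N_2N_3>0)\le\Delta .$$
Thus $\mathbb P(N_3>L/2)\le1/8$ and $\mathbb P(N_2N_3>0)\le1/32$.

On $\{N_2=0,\ N_3\le L/2\}$, the log likelihood ratio against $(x,0,0)$ is a random walk of at most $L/2$ steps. Each step has mean at most $1/2$ and variance at most $1$. By Kolmogorov's inequality, the walk exceeds $L/2$ with probability at most $8/L$. A change of measure then gives
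$$\mathbb P(N_2=0,\ N_3\le L/2)\le\alpha+8/L+e^{-L/2}.$$
Hence $\mathbb P_{\eta^x}(\mathcal E)\ge1/2$ for large $L$.

Finally, apply (15) to $\eta^x$ and $\eta^\dagger$, at the time when the policy first decides to do anything other than sample arm 1. We obtain
$$\frac\Lambda{1024}=\frac{x^2}2\Delta\ge\frac12\log\frac1{2\alpha+\Delta/G}-\log2 .$$
Here $\alpha\le e^{-\Lambda}$. Also $\Delta/G\le(2\Lambda)^{1/3}e^{-\Lambda/3}$, because $G\ge\max(L,e^\Lambda/2)$. So the right side exceeds $\Lambda/7$ for large $L$, a contradiction. ∎

## Appendix F: Proof of Theorem 10

Call $V_\sigma-V^\circ$ the *regret* of a plan. It is nonnegative at certified points. By Theorem 4(a), an upper bound follows from a randomised plan and a lower bound from a prior. We describe plans only on $\Theta$. They halt on readings that are inconsistent with $\Theta$.

### A. The general bound and threshold crossing

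Read all the arms in a uniformly random order without dwelling. Then carry out a clairvoyant allocation on an optimal set $S$, starting with the current arm if it lies in $S$. The expected regret is at most $c(K-|S|/K)\le c(K-1/K)$.

For threshold crossing, let $k_1,\dots,k_K$ be independent and uniform on $\{1,\dots,J\}$. Put $\eta_i=\sqrt{2/(Ak_i)}$, with $A$ large. Then
$$F(n,\eta)=\sum_i\frac{n_i}{Ak_i},\qquad V^\circ=A\min_ik_i .$$
It suffices to consider plans with mean regret at most $Kc$. Their regret at each atom is at most $\Delta=KcJ^K$, which does not depend on $A$.

Consider an atom whose $k_i$ are distinct and at least $2$. Let $i^*$ be the index of the smallest, $k^*$. Certification gives
$$Ak^*\le|n|-(|n|-n_{i^*})/J .$$
Since $|n|\le Ak^*+\Delta$, we obtain $n_{i^*}\ge2A-J\Delta$.

While some arm is unread, the readings are consistent with an atom having $\min_ik_i=1$. Until all arms are read, the total dwell time is therefore at most $A+\Delta$. For large $A$, the plan must thus read every arm and then dwell on $i^*$. This takes at least $K-1$ switches, and at least $K$ unless $i^*$ is read last.

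The total dwell time is at least $V^\circ$, so every switch adds $c$ to the regret. The values, in the order in which they are read, are i.i.d. Hence the last is the strict minimum with probability at most $1/K$. The atoms considered have total mass tending to $1$ as $J\to\infty$. So the price of learning is at least $K-1/K$. ∎

### B. Odd arm identification

Write $[l;u,v]$ for the configuration in which arm $l$ has parameter $u$ and the others have parameter $v$. Put
$$\Phi_{u,v}(x,z)=\inf_\theta\{xD(u\|\theta)+zD(v\|\theta)\}.$$
An alternative makes some arm $j\ne l$ odd and gives all other arms a common parameter. Therefore
$$F(n,[l;u,v])=\Phi_{u,v}\Big(n_l,\ \sum_{i\ne l}n_i-\max_{i\ne l}n_i\Big).$$
It follows that $V^\circ$ is the minimum of $x+\frac k{k-1}z+kc$ over $2\le k\le K-1$ and $\Phi_{u,v}(x,z)\ge1$. A clairvoyant allocation gives $x$ to the odd arm and $z/(k-1)$ to each of any $k$ others.

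*Upper bound.* Let $(k,x,z)$ be optimal for $(u,v)$ and $(k',x',z')$ optimal for $(v,u)$. Put $\beta=k/(k-1)$ and $\beta'=k'/(k'-1)$. Since $\Phi_{v,u}(x',z')=\Phi_{u,v}(z',x')$, optimality gives
$$x+\beta z\le z'+\beta x',\qquad x'+\beta'z'\le z+\beta'x .$$
Hence $\beta\beta'(z-x')\le z-x'$. As $\beta\beta'>1$, this implies
$$z/(k-1)\le z\le x' .\tag{16}$$

The plan reads arms in a uniformly random order without dwelling, with one exception. If the first two readings are $u$ and $v\ne u$, it dwells $z/(k-1)$ on the second arm. This is the right amount if the first arm is odd. By (16), it is not too much if the second arm is odd.

If the odd arm is in position $j$, the configuration is known at reading number $\max(j,3)$. The plan then completes a clairvoyant allocation that includes the current arm, and also the second arm when $j=1$. No dwell time is wasted. The number of switches beyond the clairvoyant number is at most
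$$r_1=1,\qquad r_2=2,\qquad r_j=j-1\quad(j\ge3).\tag{17}$$
The average of $r_1,\dots,r_K$ is $(K-1)/2+2/K$.

*Lower bound.* Fix $v\ne w$ and $\zeta>0$, and let $u\to v$. The prior spreads mass $1-\zeta$ uniformly over the points $[l;u,v]$. It spreads mass $\zeta$ uniformly over the points $[l;v,u]$, $[l;w,u]$ and $[l;w,v]$. Again it suffices to consider plans with mean regret at most $Kc$. Their regret is $O(1)$ at every atom.

Since $V^\circ=O(1)$ at $[l;w,u]$ and $[l;w,v]$, the total dwell time is $O(1)$ as long as all readings equal $u$, or all equal $v$.

Put $\Delta=D(u\|v)\to0$. For $u$ near $v$, the minimiser in $\Phi_{u,v}(x,z)$ satisfies $\kappa(\theta)=(x\kappa(u)+z\kappa(v))/(x+z)$. Taylor's formula shows that both $\Phi_{u,v}(x,z)$ and $\Phi_{v,u}(x,z)$ equal
$$(1+o(1))\,\Delta\,\frac{xz}{x+z},$$
uniformly in $x$ and $z$.

Consider the limiting problem of minimising $|n|$ subject to $1/x+1/z\le1$, where $x=n_l$ and $z=\sum_{i\ne l}n_i-\max_{i\ne l}n_i$. Put $\beta=(K-1)/(K-2)$. We have $|n|\ge x+\beta z$, with equality only when the non-odd arms receive equal amounts. The solution is therefore unique. It gives the odd arm and each other arm, respectively,
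$$x^*=1+\sqrt\beta,\qquad y^*=\frac{1+1/\sqrt\beta}{K-2},\qquad\text{where }0<y^*<x^* .$$
At $[l;u,v]$ and $[l;v,u]$ the regret is bounded. So every limit point of $\Delta\,n_\sigma$ is feasible and optimal for the limiting problem, and $\Delta\,n_\sigma$ converges to this solution.

At $[l;u,v]$ we have $|n_\sigma|\ge1/D^*$ and $V^\circ\le1/D^*+(K-1)c$. Hence every switch beyond the first $K-1$ adds $c$ to a lower bound on the regret.

While it reads only $v$, the plan visits new arms in a fixed order. The position $j$ of the odd arm therefore takes each value in $\{1,\dots,K\}$ for exactly one $l$. A second distinct value is first read after at least $\max(j,2)-1$ switches. Each of the other $K-1$ arms has received only $O(1)$ dwell time by then, and must be entered afterwards. This gives regret at least $r_jc$ for $j\ne2$.

For $j=2$, let $l'$ be the first arm. Until a third arm is read, the plan acts as it does at $[l';v,u]$. There arm $l$ receives only $(y^*+o(1))/\Delta$ in total. At $[l;u,v]$ it needs $(x^*+o(1))/\Delta$, so it too must be entered again. The regret is at least $2c=r_2c$.

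The mean regret is thus at least $(1-\zeta)c\big((K-1)/2+2/K\big)$. Let $\zeta\to0$. ∎

### C. Problems in which every arm is needed

Measure dwell times and costs in units of $c$. Put $h=h_K$ and $q=1-1/K$, so that $e^h-1=q+h$ and $\rho_K=1+q/(q+h)$. Suppose a plan leaves an arm after dwelling $t$, and later learns that it needs $x$. It loses
$$\phi(t,x)=\max(t-x,0)+1_{\{t<x\}} .$$

*Upper bound.* Draw $t\in[0,h]$ with density $e^{-t}/(1-e^{-h})$. Direct integration gives $\mathbb E[\phi(t,x)]=(q+x)/(q+h)$ for $0\le x\le h$. For $x>h$ the expectation is $1$, which is smaller than this expression.

The plan visits the arms in a uniformly random order and dwells $t$ on each but the last. At the last arm it knows an optimal allocation $(x_i)$. It completes that arm and then revisits the arms with $t<x_i$. Each arm is not last with probability $q$. So the expected regret is at most
$$q\sum_i\frac{q+x_i}{q+h}=\frac q{q+h}\Big(K-1+\sum_ix_i\Big)=(\rho_K-1)V^\circ .$$

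*Lower bound.* Let $x=\max(h+\log u,0)$, with $u$ uniform on $(0,1]$. Integration gives $\mathbb E[x]=h-1+e^{-h}$ and $\mathbb E[\phi(t,x)]\ge1-e^{-h}$ for every $t\ge0$.

To discretise, put $x_s=\max(h+\log(s/J),0)+1/J$ for $s=1,\dots,J$. With $s=\lceil Ju\rceil$ we have $0\le x_s-x=O(1/J)$ and $\phi(t,x_s)\ge\phi(t,x)-(x_s-x)$. So both relations hold for $x_s$, with $s$ uniform, up to $O(1/J)$ uniformly in $t$.

For $k\in\{1,\dots,J\}^K$, let $s(k)\equiv\sum_ik_i\pmod J$. Put $\Delta(k)=\sqrt{2/(c\,x_{s(k)})}$ and $A=2\max_k\Delta(k)$. Take Gaussian arms of unit variance, and make each point
$$Ak+\Delta(k)v,\qquad v\in\{0,1\}^K,$$
a hypothesis of its own. Every arm is needed, since changing $v_i$ changes only arm $i$.

Any other point differs from $Ak$ by at least $\Delta(k)$ in some coordinate. Hence an allocation certifies $Ak$ exactly when every arm receives at least $x_{s(k)}$. In particular $V^\circ(Ak)=K-1+Kx_{s(k)}$.

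Take the uniform prior on the points $Ak$. When a plan first reaches its last unread arm, it has made at least $K-1$ switches. The dwell times $t_i$ on the other arms are functions of the first $K-1$ values read, and these values are independent of $s(k)$. The regret is at least the sum of $\phi(t_i,x_{s(k)})$ over those arms.

As $J\to\infty$, the ratio of the mean regret to the mean of $V^\circ$ is therefore at least
$$\frac{(K-1)(1-e^{-h})}{K-1+K(h-1+e^{-h})}-o(1)=\frac{q(1-e^{-h})}{e^h-2+e^{-h}}-o(1)=\rho_K-1-o(1).$$
So for $\rho<\rho_K$ and large $J$, the profile $\rho V^\circ$ violates (3). ∎
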